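# Minimax Sample Identifying Complexity of Encrypted Control Systems Against a Server That Computes on Ciphertexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security of an encrypted control system with updated keys is measured by the error of an adversary who identifies the plant after breaking $N$ keys. Existing formulas fix the attack and give an error of order $1/(NR)$, where $R$ is the input-to-noise power ratio. This study determines the minimax error over all adaptive attacks by a malicious server, up to constants in the exponent. For a stable and controllable plant of order $n$ with bounded inputs, operated for $T$ steps, the error is

$$\frac{1}{NR}\exp\left[-\Theta\left(\min\left\{R^{n/(n+2)},\ \log\frac TN\right\}\right)\right]$$

when $R$ is large, $N\ge R^2$, and $T\ge N\log^2N$. The upper bound is attained by a server that uses the plant state as a memory that survives key updates. The lower bound shows that plant noise limits the information per broken key, however long the server operates.

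## 1. Introduction

Encrypted control lets an untrusted server evaluate a controller without seeing its signals (Kogiso and Fujita, 2015). If the keys change at every step, each sample must be deciphered separately. Teranishi et al. (2023) based a quantitative security notion on this observation. It compares the time needed to break $N$ keys with the *sample identifying complexity*, a lower bound on the error of identifying the plant from $N$ samples.

Teranishi and Kogiso (2022) studied this complexity for a malicious server that injects Gaussian inputs, deciphers consecutive samples, and applies least squares. They obtained the order $1/(NR)$ for a large variance ratio $R$, and noted that the approach is tied to a particular attack. Later designs of controllers and security parameters also fix the attack (Teranishi and Kogiso, 2023a,b; Park and Kogiso, 2026). Estimator-independent bounds for active identification, such as those of Wagenmaker and Jamieson (2020), count elapsed steps rather than broken keys. To our knowledge, no bound in terms of broken keys covers every strategy of the server.

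This study gives such a bound and an attack that matches it. The key point is that homomorphic evaluation lets the server apply feedback to a state it cannot read. The result is written into the plant, and the sensor encrypts it under the next key. The server can therefore process a long experiment inside the plant and decipher only the outcome.

The exponent comes from a trade-off. A grid with $q$ levels per state coordinate provides $q^n$ memory states and withstands the noise for about $\exp(cR/q^2)$ steps. Amplifying a small bias by a factor $e^{ch}$ is possible with $O(h)$ states and $e^{O(h)}$ steps. The two requirements balance at $h\asymp R^{n/(n+2)}$. The main work is to show that no sequence of measurable feedback laws achieves a larger order.

Several tools come from other fields. Inference with finite memory goes back to Cover (1969). Our attack uses the amplifier of Valiant (1984), whose evaluation with few states is known from the coin problem (Brody and Verbin, 2010; Braverman et al., 2021). Lemma 1 adapts the collision and interleaving arguments of Brody and Verbin (2010) and Steinberger (2013). Polyanskiy and Wu (2016) studied how memoryless relays in Gaussian noise forget an initial message. Here the unknown parameter enters at every step, and a forgetting argument alone gives the exponent $O(R)$ rather than $O(R^{n/(n+2)})$.

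Section 2 recalls the security notion, and Section 3 defines the adversary. Section 4 states and proves the result. Section 5 illustrates the size of the amplification, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

The Euclidean and Frobenius norms are both written $|\cdot|$. The $j$th unit vector is $e_j$, and $\varphi$ is the density of $\mathcal N(0,I)$ on $\mathbb R^n$. Positive constants $c,C$ may change from line to line. They depend only on the parameter set $\mathcal P$ of Section 3, including its dimensions. The same holds for the constants in $O(\cdot)$, $\Theta(\cdot)$, and $\asymp$.

### 2.2 Homomorphic encryption and encrypted control

As in Teranishi and Kogiso (2022), the evaluation algorithm turns an encryption of $x$ into an encryption of $f(x)$ for any chosen function $f$, and quantization is ignored. At time $t$, the sensor encrypts the state under a fresh independent key. The actuator decrypts the server's reply with the corresponding secret key. The server has no update tokens, so it cannot combine ciphertexts from different times.

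### 2.3 Security of encrypted control systems

With security parameter $\lambda$ and a computer of $\Upsilon$ FLOPS, breaking $N$ keys is assumed to take time $2^\lambda N/\Upsilon$.

**Definition 1** (Teranishi et al., 2023). Let $\gamma$ be a sample identifying complexity, $\gamma_c$ an acceptable error, and $\tau_c$ a life span. The system is *secure* if $\gamma(N)\ge\gamma_c$ whenever $2^\lambda N/\Upsilon\le\tau_c$.

## 3. Attack Model

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0,\qquad |u_t|\le u_{\max},\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$. Define

$$\theta=[A\ \ B],\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \rho=\frac{u_{\max}}{\sigma_w},\qquad R=\rho^2,\qquad \kappa=R^{n/(n+2)}.$$

By rescaling, we take $\sigma_w=1$.

Fix any controllable pair $\theta_0=[A_0\ B_0]$ with $A_0$ stable. The unknown $\theta$ lies in the closed ball $\mathcal P$ of radius $r>0$ around $\theta_0$. We take $r$ small enough that the following hold on the closed ball of radius $2r$.

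- There are an inner-product norm $\|\cdot\|$ and $\alpha\in(0,1)$ such that $\|Ax\|\le\alpha\|x\|$.
- There are fixed $F_0\in\mathbb R^{m\times n}$ and $u_\circ\in\mathbb R^m$ such that $(A+BF_0,Bu_\circ)$ is controllable.

Both hold at $\theta_0$, the second by the lemma of Heymann (1968), and both persist nearby.

**Definition 2.** An $(N,T)$-*adversary* makes at most $T$ moves of the first kind below and at most $N$ of the second kind, in any order.

1. It chooses a measurable law $f_t:\mathbb R^n\to\{|u|\le\rho\}$. The plant advances one step with $u_t=f_t(x_t)$, and the adversary learns nothing.
2. It breaks the key of any present or past time $s$ and learns $x_s$.

It then outputs an estimate $\hat\theta$. Every choice may depend measurably on private randomness and on the states learned so far.

**Remark 1.** The input $u_s$ is determined by $x_s$, so it is learned as well. The bound $u_{\max}$ models actuator saturation, and $R$ plays the role of the variance ratio. Under an average power constraint alone, the adversary could save its energy for the steps it deciphers. As in the earlier studies, encryption is idealized: an unbroken ciphertext reveals nothing.

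## 4. Sample Identifying Complexity

**Definition 3.** The *minimax sample identifying complexity* is

$$\gamma^*(N,T)=\inf\ \sup_{\theta\in\mathcal P}\ \frac{\mathbb E_\theta|\hat\theta-\theta|^2}{n(n+m)},$$

where the infimum is over all $(N,T)$-adversaries.

**Theorem 1.** Let $\chi=6-2\sqrt5\approx1.53$. There are $c,C,R_0>0$ such that the following hold for $R\ge R_0$.

**(a)** For all $N,T\ge1$,
$$\gamma^*(N,T)\ge\max\left\{\frac{e^{-C\kappa}}{N},\ \frac{c}{TR}\right\}.$$

**(b)** If $N\ge R^2$, $h$ is an integer in $[0,c\kappa]$, and $T\ge CN(8^h+\log N)$, then
$$\gamma^*(N,T)\le\frac{C\chi^{-2h}}{NR}.$$

**(c)** If $N\ge R^2$ and $T\ge N\log^2N$, then, with $\Gamma=\min\{\kappa,\log(T/N)\}$,
$$\frac{e^{-C\Gamma}}{NR}\le\gamma^*(N,T)\le\frac{e^{-c\Gamma}}{NR}.$$

Part (c) follows from (a) and from (b) with $h=\lfloor c'\Gamma\rfloor$ for a small constant $c'$. Constant factors are absorbed because $\Gamma\to\infty$ as $R\to\infty$. Sections 4.1–4.3 prove (a), and Section 4.4 proves (b). Throughout, $R$ is sufficiently large.

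### 4.1 Martingales with few values

Let $Y\in\{0,1\}$ be a function of independent variables. The *influence* $\mathrm{Inf}_S$ of a set $S$ of these variables is the probability that $Y$ changes when they are resampled. It equals $2\mathbb E\operatorname{Var}(Y\mid\text{variables outside }S)$. Hence it is nondecreasing in $S$ and at most $2\mathbb EY$.

In this subsection, $k,L\ge1$ are integers, $\nu,\delta\in(0,1]$, and $\Lambda=\lceil4\log_2(2L/\delta)\rceil$.

**Lemma 1.** Let $g_1,\dots,g_L$ be independent random nondecreasing self-maps of $\{1,\dots,k\}$. If $Y\in\{0,1\}$ is a function of $g_L\circ\dots\circ g_1$, then

$$\sum_{t=1}^L\mathrm{Inf}_t\le\Lambda^2(32/\nu)^kL^\nu(\mathbb EY+\delta).$$

**Proof.** For $l\le L$, let $J_k(l)$ be the least constant such that $\sum_t\mathrm{Inf}_t\le J_k(l)(\mathbb EY+\delta)$ for all such systems with at most $l$ maps. Then $J_k(l)\le2l$ and $J_1(l)=0$. We derive a recursion for $k\ge2$.

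Generate $g_t$ by drawing two independent copies and selecting one with a fair bit. The influence of $g_t$ is twice that of its bit. Condition on all the copies, and call $t$ *active* if its two copies differ. Only active bits have influence.

At each active index, mark one copy that is not the identity. A nondecreasing self-map other than the identity is not injective. It therefore factors through $\{1,\dots,k-1\}$ by two nondecreasing maps.

Number the active indices consecutively, and call those of one parity *live*. Condition on the bits of the others, and call such an index a *cut* if its marked copy is selected. The cuts divide the sequence into segments. After the cuts are factored, the segments other than the first and last act as independent nondecreasing self-maps of $\{1,\dots,k-1\}$.

Let $N_i$ be the number of segments with at least $i$ live indices. Consecutive live indices are separated by a cut independently with probability $1/2$. Thus $N_i$ is stochastically dominated by $\mathrm{Bin}(l,2^{1-i})$, and $\mathbb E2^{N_i}\le2^{3l2^{-i}}$. Outside an event of probability at most $(\Lambda+l)2^{-\Lambda}\le\delta/L$,

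$$N_{\Lambda+1}=0,\qquad N_i\le\lfloor3l2^{-i}\rfloor+\Lambda\quad(1\le i\le\Lambda).$$

The exceptional event contributes at most $\delta$ to the total influence of the live bits. Off that event, monotonicity of influence bounds their total by

$$\sum_{i=1}^{\Lambda}\ \sum_{\text{segments }S\text{ with at least }i\text{ live indices}}\mathrm{Inf}_S.$$

Let $p$ be the conditional mean of $Y$. From the $i$th inner sum, remove the two outer segments and at most $\Lambda$ others, leaving at most $l_i=\min\{l,\lfloor3l2^{-i}\rfloor\}$ segments. The removed segments contribute at most $2(\Lambda+2)p$. The remaining ones contribute at most $J_{k-1}(l_i)(p+\delta)$. To see this, condition on all other segments and absorb the resulting fixed maps into their neighbors.

Averaging and adding the two parities gives

$$J_k(l)\le4\sum_{i\ge1}J_{k-1}(l_i)+8\Lambda(\Lambda+2)+4\le4\sum_{i\ge1}J_{k-1}(l_i)+13\Lambda^2.$$

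Since $4\sum_{i\ge1}(3\cdot2^{-i})^\nu\le18/\nu$, induction yields $J_k(l)\le\Lambda^2(32/\nu)^kl^\nu$. ∎

**Lemma 2.** Let $V_0,\dots,V_L$ be a martingale in $[0,1]$. Suppose $V_0$ is constant and each of $V_1,\dots,V_{L-1}$ takes at most $k$ values. Then

$$\sum_{t=1}^L\mathbb E|V_t-V_{t-1}|\le3k\Lambda^2(32/\nu)^kL^\nu\big(\mathbb E|V_L-V_0|+\delta\big).$$

**Proof.** By Jensen's inequality, $\mathbb E|V_{L-1}-V_0|\le\mathbb E|V_L-V_0|$, so the last increment contributes at most $2\mathbb E|V_L-V_0|$. It therefore suffices to prove the bound without the factor $3$ when $V_L$ also takes at most $k$ values.

Put $U_t(y)=\mathbb E|V_t-y|$. Conditional Jensen's inequality on the event $V_{t-1}\ne y$ gives

$$\mathbb E\big[|V_t-V_{t-1}|;\,V_{t-1}=y\big]\le U_t(y)-U_{t-1}(y).$$

For any process $\tilde V$ with the same one-time marginals, the right side is at most $\mathbb E|\tilde V_t-\tilde V_{t-1}|$. Hence

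$$\mathbb E|V_t-V_{t-1}|\le k\,\mathbb E|\tilde V_t-\tilde V_{t-1}|.\tag{2}$$

We build $\tilde V$ by the construction of Chacon and Walsh (1976). The function $U_t$ is the maximum of $U_{t-1}$ and finitely many affine functions with slopes in $(-1,1)$. Take these maxima one at a time. Each nontrivial step replaces the current function by its chord on a bounded interval. This corresponds to sending each point of that interval to its two endpoints, preserving the mean, and fixing all other points.

These kernels are stochastically nondecreasing, and so are their compositions. Quantile coupling therefore realizes a martingale $\tilde V$ through independent nondecreasing maps between the ordered supports. Extend these maps to self-maps of $\{1,\dots,k\}$.

For $y\in[0,1]$, let $Y_y$ be whichever of $1\{\tilde V_L>y\}$ and its complement has the smaller mean. Then $\int_0^1\mathbb EY_y\,dy\le\mathbb E|V_L-V_0|$. If $\tilde V_L'$ is obtained by resampling the $t$th map, then

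$$\int_0^1\mathrm{Inf}_t(Y_y)\,dy=\mathbb E|\tilde V_L-\tilde V_L'|\ge\mathbb E|\tilde V_t-\tilde V_{t-1}|,$$

where the inequality follows by conditioning on the first $t$ original maps. Apply Lemma 1 to $Y_y$, integrate over $y$, and use (2). ∎

### 4.2 Sensitivity between two known states

Let $\mathcal K=\{\|x\|\le C_0\rho\}$. If $C_0$ is large and $x_a\in\mathcal K$, then for all admissible inputs and all $t>a$,

$$\|x_t-\xi_t\|\le(C_0-1)\rho,\qquad \xi_t:=\sum_{a<j\le t}A^{t-j}w_j.\tag{3}$$

In particular, $\Pr(|z_t|>C\rho+s)\le Ce^{-cs^2}$ for $s\ge0$.

**Lemma 3.** Fix any $L\ge0$ and any laws $f_0,\dots,f_L$. Let $p_\theta(y|x)$ be the density of $x_{L+1}$ given $x_0=x$. For all $x,y\in\mathcal K$ and $\theta\in\mathcal P$,

$$p_\theta(y|x)\ge e^{-CR},\qquad|\nabla_\theta\log p_\theta(y|x)|\le e^{C\kappa}.$$

**Proof.** Write $p=p_\theta(y|x)=\mathbb EH$, where $H=\varphi(y-\theta z_L)\in[0,1]$. Since $|z_L|\le C\rho$ with probability at least $1/2$, we have $p\ge e^{-CR}$. Differentiating the density of the trajectory gives

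$$\nabla p=\mathbb E[H(y-\theta z_L)z_L^\top]+\sum_{t=1}^L\mathbb E[Hw_tz_{t-1}^\top].\tag{4}$$

Splitting at $|z_L|=C\rho$ with $C$ large bounds the first term by $CRp$. We bound the sum in four steps.

*Step 1: the distant past.* Let $D(x,x')=1\{x\ne x'\}+b\|x-x'\|$, where $b\in(0,1]$. The means of the next states from distinct $x,x'$ differ by at most $\alpha\|x-x'\|+C\rho$.

If $\|x-x'\|\ge C_1\rho$ with $C_1$ large, common noise shrinks the distance by the factor $(1+\alpha)/2$. It therefore shrinks $D$ by the factor $1-cb$. Otherwise, a maximal coupling merges the states with probability at least $\eta=e^{-CR}$ and leaves an expected distance of at most $C_2\rho$. With $b=\eta/(2C_2\rho)$, every step thus contracts $\mathbb ED$ by a factor $1-e^{-CR}$. Consequently,

$$\big|\mathbb E[H|x_t=x']-\mathbb E[H|x_t=0]\big|\le(1-e^{-CR})^{L-t}(1+\|x'\|).$$

Set $L_*=\lceil e^{C_3R}\rceil$ with $C_3$ large, and $t_0=\max\{0,L-L_*\}$. Since $w_tz_{t-1}^\top$ is centered, the terms of (4) with $t\le t_0$ total at most $p$ in norm.

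*Step 2: truncation.* From time $t_0$ on, replace $z_t$ in the dynamics by $\tilde z_t=z_t1\{|z_t|\le M\rho\}$. Replace $w_tz_{t-1}^\top$ by

$$s_t=w_t\tilde z_{t-1}^\top1\{|w_t|\le M\rho\}.$$

Under common noise, nothing changes outside an event of probability at most $CL_*e^{-c(M-C)^2R}$. For a large constant $M$, the Cauchy–Schwarz inequality shows that $\mathbb EH$ and the remaining sum change by at most $p$. We work with this modified chain from now on. Its conditional means $\mu=\theta\tilde z_t$ lie in a cube of side $C\rho$.

*Step 3: splitting at several scales.* We use a multiscale form of the splitting of Nummelin (1978). Let $J$ be the least integer with $2^{nJ}\ge\kappa$. Then

$$2^{nJ}\asymp\kappa,\qquad R4^{-J}\asymp\kappa,\qquad J\le C\log R.\tag{5}$$

For $0\le j\le J$, divide the cube into $2^{nj}$ equal cubes. Let $c_j(\mu)$ be the center of the one containing $\mu$. If $\psi$ is the density of $\mathcal N(0,I/2)$, then

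$$\varphi(x'-\mu)\ge2^{-n/2}e^{-|\mu-c_j(\mu)|^2}\psi(x'-c_j(\mu)).$$

Put $\eta_j=\exp(-C_4R4^{-j})$ with $C_4$ large. By (5), we can write

$$\varphi(x'-\mu)=\sum_{j=0}^J\eta_j\psi(x'-c_j(\mu))+\varphi_\mu(x'),\qquad\varphi_\mu(x')\ge\tfrac12\varphi(x'-\mu).\tag{6}$$

The mixture weights do not depend on $\mu$. Hence the transitions into $x_t$, for $t_0<t\le L$, can be generated from i.i.d. labels $\ell_t\in\{0,\dots,J,\infty\}$ that select a component of (6). The label $\infty$ selects $\varphi_\mu$.

Let $W_t=\mathbb E[H\mid x_0,\dots,x_t,\text{ all labels}]$. This is a martingale in $[0,1]$, and $W_t$ is a function of $x_t$ and $\ell_{t+1},\dots,\ell_L$.

Condition on $x_{t-1}$ and $\ell_{t+1},\dots,\ell_L$. Let $a$ be the value that $W_{t-1}$ takes if $\ell_t=\infty$. Under this conditioning $s_t$ is centered. The inequality in (6) then gives

$$|\mathbb E[Hs_t]|=|\mathbb E[(W_t-a)s_t]|\le2M^2R\,\mathbb E\big[|W_t-a|;\,\ell_t=\infty\big]\le2M^2R\,\mathbb E|W_t-W_{t-1}|.\tag{7}$$

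*Step 4: the variation of $W$.* Define nested sets of times

$$\mathcal T_j=\{t_0,L\}\cup\{t:\ell_{t+1}\le j\}\quad(-1\le j\le J),\qquad\mathcal T_{J+1}=\{t_0,\dots,L\}.$$

For $0\le j\le J$, a gap of $\mathcal T_j$ longer than $\lceil R^2/\eta_j\rceil$ occurs with probability at most $L_*e^{-R^2}$. Label sequences with such a gap contribute at most $p$ to the expected variation. Fix any other label sequence. The gaps of $\mathcal T_{j-1}$ then have length at most $\exp(CR4^{-j})$ for $0\le j\le J+1$.

Let $v_j$ be the expected sum of the absolute increments of $W$ along $\mathcal T_j$, given the labels. Then $v_{-1}\le2\mathbb E[H\mid\text{labels}]$.

If $\ell_{t+1}\le j\le J$, the next transition depends on $x_t$ only through a cube of level at most $j$. Thus $W_t$ takes at most $2^{nj}$ values. Apply Lemma 2 along $\mathcal T_j$ inside each gap of $\mathcal T_{j-1}$, conditionally on the past at its left end, with

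$$k=2^{nj},\qquad\nu=8^{j-J},\qquad\delta=p/L_*.$$

Here $\Lambda\le CR$, and there are at most $L_*$ gaps. We obtain $v_j\le K_j(v_{j-1}+p)$, where, by (5),

$$\log K_j\le C\log R+2^{nj}\log(32\cdot8^{J-j})+C8^{j-J}R4^{-j}\le C\log R+C\kappa(1+J-j)2^{j-J}.$$

Therefore $\sum_{j=0}^J\log K_j\le C\log^2R+C\kappa\le C\kappa$.

Finally, inside a gap $[s,s']$ of $\mathcal T_J$, each one-step increment has expected size at most $2\mathbb E|W_{s'}-W_s|$. These gaps have length at most $e^{C\kappa}$, so $v_{J+1}\le e^{C\kappa}v_J$. Averaging over the labels gives

$$\sum_{t_0<t\le L}\mathbb E|W_t-W_{t-1}|\le e^{C\kappa}p.$$

Together with (4) and (7), this proves the lemma. ∎

### 4.3 Lower bound for adaptive adversaries

**Proof of Theorem 1(a).** Let $\Xi=e^{C\kappa}$ be the gradient bound of Lemma 3. We show that the trace $\mathcal I$ of the Fisher information of the adversary's observations satisfies

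$$\mathcal I\le CN(\Xi^2+R^2).\tag{8}$$

The private randomness does not depend on $\theta$, so we may condition on it. Treat $x_{-1}=0$ as known, with $f_{-1}=0$.

We give the adversary extra information. Whenever a known state lies outside $\mathcal K$, its two neighbors in time are disclosed for free as soon as they exist. This rule is applied repeatedly after each move. Every known state adjacent to an unknown one then lies in $\mathcal K$.

After any move, the known values determine which times were disclosed and which laws were used. Integrating out the unknown states shows that the likelihood is

$$\prod_{a<b\ \text{consecutive known times}}p_\theta^{a,b}(x_b|x_a),\tag{9}$$

where $p^{a,b}_\theta$ is the transition density under these laws.

Let $Z_i$ be the gradient of the logarithm of (9) after move $i$. It is the conditional expectation of the score of the whole trajectory. Thus $(Z_i)$ is a square-integrable martingale starting at zero, and $\mathcal I\le\sum_i\mathbb E|Z_i-Z_{i-1}|^2$.

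Suppose a previously unknown state $x_s$ is deciphered. Its *run* is the maximal interval of times containing $s$ on which the final trajectory is outside $\mathcal K$. The run is empty if $x_s\in\mathcal K$. Let $E_s$ be the sum of $\|x_t\|^2$ over the run.

Deciphering $x_s$ adds or removes at most three factors of (9) with both ends in $\mathcal K$. Each has score at most $\Xi$ in norm. Every other factor ever added, including by a move of the first kind, is a one-step factor touching such a run. Its score has norm at most $C\max\{\|x_t\|^2,\|x_{t+1}\|^2\}$, and this maximum is attained in the run. Hence

$$\mathcal I\le18N\Xi^2+C\,\mathbb E\sum_sE_s^2,\tag{10}$$

where the sum has at most $N$ terms.

Condition on what is known just before $x_s$ is deciphered. Let $a$ be the last known time before $s$. Then $x_a\in\mathcal K$, and we define $\xi_t$ by (3). On the run, $\|\xi_t\|>\rho$ and $\|x_t\|\le C_0\|\xi_t\|$.

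For an interval $I$, put $Q_I=\sum_{t\in I}\|\xi_t\|^2$, and let $Q$ be this sum over the run. Under i.i.d. standard noise, the covariance of $(\xi_t)_{t\in I}$ has operator norm at most $C$, because $\sum_j\|A^j\|\le C$. Thus $\mathbb Ee^{2cQ_I}\le e^{|I|}$ for a small $c$. Since $Q$ is at least $R$ times the length of the run,

$$\mathbb Ee^{cQ}\le1+\sum_{I\ni s}\mathbb Ee^{2cQ_I-cR|I|}\le1+\sum_{l\ge1}le^{l-cRl}\le2.\tag{11}$$

If no time after $s$ is known, the noises after $a$ are indeed conditionally i.i.d. standard. Otherwise, let $b$ be the next known time. Then $x_b\in\mathcal K$, and the run lies in $(a,b)$. Relative to the standard law, the conditional law of $w_{a+1},\dots,w_{b-1}$ has density

$$\frac{\varphi(x_b-\theta z_{b-1})}{p_\theta^{a,b}(x_b|x_a)}\le e^{CR}.$$

In either case, (11) bounds the conditional mean of $e^{cQ}$ by $e^{CR}$. The conditional mean of $E_s^2$ is therefore at most $CR^2$, and (10) gives (8).

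Disclosing the whole trajectory also gives $\mathcal I\le n\sum_{t<T}\mathbb E|z_t|^2\le CTR$. Let $\bar{\mathcal I}$ be the smaller of these two bounds, which are uniform on $\mathcal P$.

Choose two points of $\mathcal P$ at distance $\bar{\mathcal I}^{-1/2}$. Integrating along the segment between them shows that the square roots of their likelihoods are within $1/2$ in $L^2$. Their total variation distance is then at most $1/2$. At one of the two points, any estimate has error at least $\bar{\mathcal I}^{-1/2}/2$ with probability at least $1/4$. Thus $\gamma^*\ge c/\bar{\mathcal I}$. ∎

### 4.4 An attack that uses the plant as memory

**Proof of Theorem 1(b).** We construct experiments that refine a current estimate $\hat\theta=[\hat A\ \hat B]\in\mathcal P$ and cost one broken key each. Put $\Delta=\theta-\hat\theta$. A small constant $\beta>0$ will be fixed in Step 4. Until then, $c$ and $C$ do not depend on $\beta$.

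*Step 1: a shift register.* Let $Sy=(y_2,\dots,y_n,0)^\top$. The controllable canonical form gives matrices $P,F$ with

$$P(\hat A+\hat BF)P^{-1}=S,\qquad P\hat Bu_\circ=e_n.$$

The matrices $P,P^{-1},F$ are bounded uniformly on $\mathcal P$.

Fix $j\in\{1,\dots,n+m\}$, and let $\rho_1=c\rho$ with $c$ small. By controllability, there is a reference $\bar z_t=(\bar x_t,\bar u_t)$, periodic with period $n+1$ from time $n$ on, such that

$$\bar x_0=0,\qquad\bar x_{t+1}=\hat\theta\bar z_t,\qquad|\bar z_t|\le\rho/2,\qquad\bar z_t=\rho_1e_j\ \text{ for }t\equiv n\pmod{n+1}.$$

Let $q=\lfloor R^{1/(n+2)}\rfloor$, $d=\beta\rho/q$, and $\mathcal Q=\{0,d,\dots,(q-1)d\}$. Then $q^n\ge2^{-n}\kappa$ and $d^2\ge\beta^2\kappa$. The server applies

$$u_t=\bar u_t+F(x_t-\bar x_t)+u_\circ v_t,$$

projected onto $\{|u|\le\rho\}$. The symbol $v_t\in\mathcal Q$ is a function of $(t,x_t)$ specified in Step 3.

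Define the stored word by $\omega_0=0$ and $\omega_{t+1}=S\omega_t+e_nv_t$. Define the residual $\zeta_t=P(x_t-\bar x_t)-\omega_t$. When the projection is inactive,

$$\zeta_{t+1}=S\zeta_t+P(\Delta z_t+w_{t+1}).\tag{12}$$

Suppose $|\Delta|\le1/\rho$ and the experiment starts from the zero-input stationary law $x_0\sim\mathcal N(0,\Psi)$, where $\Psi=A\Psi A^\top+I$. Call an experiment of length $L$ *good* if $|x_0|$ and all $|w_t|$ are at most $cd$, with $c$ small. It fails to be good with probability at most $CLe^{-c\beta^2\kappa}$.

Since $S^n=0$, induction on (12) shows that a good experiment satisfies

$$|\zeta_t|<d/2,\qquad|z_t-\bar z_t|\le C\beta\rho\le\rho/2,\qquad|\Delta z_t|\le1,$$

and that the projection is never active. The law $f_t$ thus recovers $\omega_t$ and $\zeta_t$ from $x_t$ alone, by rounding $P(x_t-\bar x_t)$ to $\mathcal Q^n$.

*Step 2: biased coins.* In a good experiment, for $t\ge2n$,

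$$\zeta_t=G_t+m_t(\Delta)+O(\beta\rho|\Delta|),\tag{13}$$

where

$$G_t=\sum_{l=0}^{n-1}S^lPw_{t-l},\qquad m_t(\Delta)=\sum_{l=0}^{n-1}S^lP\Delta\bar z_{t-1-l}.$$

The sequence $m_t$ has period $n+1$. For $t\equiv n\pmod{n+1}$,

$$m_{t+1}(\Delta)-Sm_t(\Delta)=\rho_1P\Delta e_j.\tag{14}$$

A *type* $\tau$ consists of an index $j$, a coordinate $i\le n$, and one of the phases $n$ and $0$ modulo $n+1$. Let $p_*=(\sqrt5-1)/2$, and choose $b_i$ with $\Pr(G_{t,i}>b_i)=p_*$. A *coin* of type $\tau$ is $1\{\zeta_{t,i}>b_i\}$, read at a time $t\ge2n$ of that phase.

Let $a_\tau(\Delta)$ be $m_{t,i}(\Delta)$ multiplied by the density of $G_{t,i}$ at $b_i$. The variance of $G_{t,i}$ lies in $[c,C]$. By (14), the known linear map $a=(a_\tau)_\tau$ satisfies

$$c\rho|\Delta|\le|a(\Delta)|\le C\rho|\Delta|.\tag{15}$$

Variables $G_t$ at least $n$ steps apart are independent. By (13), coins read this far apart lie, in a good experiment, between two i.i.d. Bernoulli sequences. Both have parameters

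$$p_*+a_\tau(\Delta)+O(\beta\rho|\Delta|+\rho^2|\Delta|^2).\tag{16}$$

*Step 3: amplification inside the plant.* Let $\Phi_0$ be one coin, and let

$$\Phi_{h+1}=(\Phi_h\wedge\Phi_h)\vee(\Phi_h\wedge\Phi_h),$$

with fresh coins in each occurrence. For i.i.d. coins, one level maps the success probability $p$ to $\mathcal A(p)=2p^2-p^4$. This map fixes $p_*$ and has derivative $\chi$ there. Deviations from $p_*$ obey $s_{l+1}=\chi s_l(1+O(|s_l|))$. Induction gives

$$\mathcal A^{\circ h}(p_*+s)=p_*+\chi^hs+O(\chi^{2h}s^2)\qquad\text{if }\chi^h|s|\le c.\tag{17}$$

A program with $2h+2$ states evaluates $\Phi_h$. It starts in state $0$ and ends in state $0$ or $1$ according to the value. Write $i\to i'$ for the instruction that sends state $i$ to $i'$ and fixes the other states. A leaf executes $0\to1$ if its coin is $1$. If programs for $X$ and $Y$ use the states $0,\dots,k-1$, then:

- for $X\vee Y$, execute $X$, $1\to k$, $Y$, $k\to1$;
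- for $X\wedge Y$, execute $X$, $0\to k$, $1\to0$, $Y$, $k\to0$.

The resulting program has $O(4^h)$ instructions.

Assume $2h+2\le q^n$. Represent the states by distinct words of $\mathcal Q^n$, starting from $0$, such that consecutive words differ in one coordinate. Divide time into cycles of $n$ steps. Writing back each outgoing symbol restores the word after one cycle. Altering one written symbol performs any update of one fixed coordinate, because the law can read the whole word.

One cycle can therefore swap two consecutive states, send one to the other, or execute a leaf. A general instruction $i\to i'$ takes $O(h+1)$ cycles: swap $i$ next to $i'$, send it to $i'$, and undo the swaps.

Begin with two idle cycles. Since $\gcd(n,n+1)=1$, at most $n$ further idle cycles before each leaf give its coin the required phase. Coins are read at the same position in different cycles, so they are at least $n$ steps apart. The experiment has length $L\le C8^h$. The server deciphers only the final state and records whether it rounds to state $1$.

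*Step 4: one refinement.* Let $\pi(\theta)$ be the vector, indexed by types, of the probabilities of recording $1$. The laws depend only on $\hat\theta$ and $h$, so the server knows $\pi(\hat\theta)$. Put

$$r_h=\frac{\beta}{\chi^h\rho},\qquad E(\Delta)=\pi(\hat\theta+\Delta)-\pi(\hat\theta)-\chi^ha(\Delta).$$

Choose $c_2>0$ and then $c_1>0$ small, depending on $\beta$, and set $s_0=e^{-c_2\kappa}$. Uniformly in $h\le c_1\kappa$, for large $R$, we have $2h+2\le q^n$, $s_0\le r_h$, and $R8^hs_0\le\beta$. Moreover, an experiment is good except with probability at most $s_0^2$.

Monotonicity of $\Phi_h$, together with (16) and (17), gives

$$|E(\Delta)|\le C\beta\chi^h\rho|\Delta|+Cs_0^2\qquad(|\Delta|\le r_h).$$

We remove the additive term. It is absorbed if $|\Delta|\ge s_0$. For smaller $\Delta$, differentiate the Gaussian density of the trajectory twice. The expected squared score and the expected norm of the Hessian of the log density are at most $CRL$, so $|\nabla^2\pi|\le CR8^h$. Since $E(0)=0$, for every unit matrix $U$ the ratio $E(sU)/s$ varies by at most $CR8^hs_0\le C\beta$ over $0<s\le s_0$. Hence

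$$|E(\Delta)|\le C\beta\chi^h\rho|\Delta|\qquad(|\Delta|\le r_h).\tag{18}$$

Repeat each type $M$ times independently, and let $\hat\pi$ be the vector of frequencies. Let $\hat\theta'$ be the projection onto $\mathcal P$ of

$$\hat\theta+\chi^{-h}a^+\big(\hat\pi-\pi(\hat\theta)\big),$$

where $a^+$ is the pseudoinverse of $a$. By (15) and (18), we can fix $\beta$ so small that

$$|\hat\theta'-\theta|\le\tfrac14|\Delta|+Cr_h|\hat\pi-\pi(\theta)|\qquad(|\Delta|\le r_h).$$

Hoeffding's inequality and the variance bound for frequencies give

$$\Pr\big(|\hat\theta'-\theta|>r_h/2\big)\le Ce^{-cM},\qquad\mathbb E|\hat\theta'-\theta|^2\le\tfrac18|\Delta|^2+\frac{Cr_h^2}{M}.\tag{19}$$

*Step 5: the complete attack.* Let $M_0=\lceil\sqrt N\rceil$. Assume for now that every experiment starts from an independent $\mathcal N(0,\Psi)$ state. The attack has three stages.

First, apply each input pulse $\rho e_j$, for $j\le m$, followed by zero inputs, and decipher the next $n+1$ states. Averaging $M_0$ repetitions estimates $B,AB,\dots,A^nB$. For any fixed $c'>0$, the error is at most $c'/\rho$ except with probability exponentially small in $M_0$. These matrices determine $\theta\in\mathcal P$ in a Lipschitz manner, because

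$$A[B\ \cdots\ A^{n-1}B]=[AB\ \cdots\ A^nB]$$

and the controllability matrix has a uniformly bounded right inverse. A best fit in $\mathcal P$ therefore has error at most $r_0$, except with probability $Ce^{-cM_0}$.

Second, refine at depths $0,1,\dots,h-1$ with $M_0$ repetitions each. Since $\chi<2$, each successful refinement reaches the range required by the next. The first two stages break at most $C\kappa\sqrt N\le N/2$ keys, because $\kappa=o(R)$ and $R\le\sqrt N$.

Third, refine at depth $h$ with $M_0,2M_0,4M_0,\dots$ repetitions while the remaining budget permits. The number $I$ of these rounds satisfies $2^IM_0\asymp N$. Let $D_i$ be the expected squared error after $i$ rounds, restricted to the event that the first two stages succeeded and no round has left the range $r_h$. By (19),

$$D_0\le r_h^2,\qquad D_{i+1}\le\frac{D_i}8+\frac{Cr_h^2}{2^iM_0}.$$

Thus $D_I\le r_h^2(8^{-I}+C/N)\le Cr_h^2/N$. The total failure probability is at most $CNe^{-c\sqrt N}\le r_h^2/N$, and $\mathcal P$ is bounded.

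It remains to justify the independent starts. Apply zero input for $l=\lceil C(h+\log N)\rceil$ steps before each experiment. Given the earlier state $x$, the resulting Gaussian law is within $C\alpha^l(1+|x|)$ of $\mathcal N(0,\Psi)$ in total variation. By (3), $\mathbb E|x|\le C\rho$. The total coupling error is therefore at most $CN\rho\alpha^l\le r_h^2/N$.

The attack uses at most $CN(8^h+\log N)$ steps, and its mean squared error is at most $Cr_h^2/N\le C\chi^{-2h}/(NR)$. ∎

### 4.5 Consequences for design

**Corollary 1.** Use $\gamma^*(\cdot,T)$ in Definition 1. Let $N=\lfloor\Upsilon\tau_c2^{-\lambda}\rfloor$ and $\lambda_0=\log_2(\Upsilon\tau_c\gamma_cR)$, and assume the hypotheses of Theorem 1(c). The system is secure if $\lambda\ge\lambda_0+C\Gamma$ and is not secure if $\lambda\le\lambda_0+c\Gamma$.

**Proof.** The complexity is nonincreasing in the number of keys, so security means $\gamma^*(N,T)\ge\gamma_c$. Substitute $1/(NR)\asymp\gamma_c2^{\lambda-\lambda_0}$ into Theorem 1(c). ∎

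A complexity of order $1/(NR)$ prescribes $\lambda_0+O(1)$ bits. Against a server that computes on ciphertexts, a further $\Theta(\Gamma)$ bits are necessary and sufficient. A local stabilizing gain $F$ cannot change this order when the server controls a bounded reference input. The pair $(A+BF,B)$ remains controllable, so Theorem 1 applies to it as well.

The additional bits are caused by homomorphic feedback. Adaptive choice of inputs and deciphering times alone gains at most a polynomial factor.

**Corollary 2.** Suppose each $f_t$ must be a constant function, which may still be chosen adaptively. Then for $R\ge R_0$ and all $N,T\ge1$, the minimax error is at least $c/(NR^2)$.

**Proof.** The density $p_\theta(\cdot|x)$ is now Gaussian. For $x\in\mathcal K$, its mean and the gradient of its mean are $O(\rho)$. Its covariance is at least $I$ and has a bounded gradient. Hence (8) holds with $\Xi=CR$, and the same two-point argument applies. ∎

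## 5. Numerical Example

The table evaluates the ideal amplifier of Section 4.4. It is a direct calculation, not a simulation of a plant. At $p_*$, the output bit carries exactly $\chi^{2h}$ times the Fisher information of one coin.

| Depth $h$ | Memory states | Coins processed | Information gain | Gain in bits of $\lambda$ |
|---|---|---|---|---|
| 5 | 12 | $1.0\times10^3$ | $69$ | 6.1 |
| 10 | 22 | $1.0\times10^6$ | $4.8\times10^3$ | 12.2 |
| 15 | 32 | $1.1\times10^9$ | $3.3\times10^5$ | 18.3 |

A fourth-order plant with three reliably distinguishable levels per register coordinate offers $81$ states, which suffices for every row.

## 6. Conclusion

This study determined, up to constants in the exponent, the minimax sample identifying complexity against a server that evaluates arbitrary feedback laws and breaks keys adaptively. With unlimited operating time and $N\ge R^2$, it equals $\exp[-\Theta(R^{n/(n+2)})]/N$. Key updates thus preserve the rate $1/N$ against every attack in the model, but each broken key is worth far more than the least squares analysis indicates.

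The lower bound also covers schemes that support fewer operations. The attack requires nonlinear evaluation, namely rounding and table lookup. The corresponding complexity for schemes limited to affine evaluation remains open, as does the leading constant in the exponent.
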